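\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Optimal Number of Fourier Features\\ in Kernel Two-Sample Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test based on Fourier features reduces each sample of size $n$ to the values of its empirical characteristic function at $R$ frequencies. Choi and Kim proved that the RFF-MMD test, which averages the squared differences of these values, attains the minimax rate $n^{-1/2}$ in maximum mean discrepancy (MMD) with $R=n$. We show that this count is optimal for their test, however the frequencies are chosen, but that another function of the same values needs only about its square root. For bounded densities and standard kernels in fixed dimension, the least possible $R$ lies between $c\sqrt{n/\log n}$ and $C\sqrt n\log^{5/2}n$. The saving comes from the sampling noise of the features, whose correlations reveal the characteristic function at the differences of the frequencies. The lower bound allows arbitrary frequencies and exact arithmetic. It rests on a central limit theorem in total variation that is uniform in the frequencies. We also answer the question of Choi and Kim about Sobolev densities with unbounded support. On that class the RFF-MMD test needs more than $n$ features at every smoothness $s$, whereas our test attains the minimax rate in sub-quadratic time for all $s>d/4$.
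\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

The kernel two-sample test of \citet{gretton} compares two distributions through their maximum mean discrepancy (MMD). For a translation-invariant kernel, the squared MMD is a weighted integral of the squared difference between two characteristic functions. Replacing the integral by an average over $R$ random frequencies gives the random Fourier feature version of the test, known as RFF-MMD \citep{rahimi,zhao}. Its statistic depends on each sample only through $R$ complex numbers, which we call the \emph{sketch} of the sample. Sketches can be computed in one pass and merged by averaging, and they are also the input of compressive learning \citep{gribonval}.

\citet{choikim} gave the first minimax guarantees for the RFF-MMD test. They showed that $R=n$ features suffice for the rate $n^{-1/2}$ in the MMD metric. They also showed that $R\asymp n^{2d/(4s+d)}$ features suffice for the rate $n^{-2s/(4s+d)}$ in the $L_2$ metric, for densities of Sobolev smoothness $s$ on a fixed cube in $\R^d$. They asked whether the second result extends to unbounded supports, and they proposed deterministic frequencies as a possible source of improvement.

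Such bounds could be improved by choosing better frequencies or by computing a better function of the sketches. We prove that the first change alone gains nothing in the MMD metric or on unbounded supports. The two changes together reduce the count in the MMD metric from $n$ to about $\sqrt n$, and no further. The reason is the identity
\begin{equation}\label{eq:cov}
n\,\E\bigl[\hat\phi(a)\overline{\hat\phi(b)}\bigr]=\phi(a-b)+(n-1)\,\phi(a)\overline{\phi(b)},
\end{equation}
where $\phi$ is a characteristic function and $\hat\phi$ is its empirical version. At two very high frequencies $a$ and $b$, each feature mean is pure noise. Their product nevertheless estimates $\phi$ at $a-b$, which may be a low frequency. A sketch of size $R$ therefore holds weak information about $R^2$ frequencies. Table~\ref{tab} summarizes what can be obtained from it.

\begin{table}[h]
\centering\small
\caption{Number of features for the minimax rate, up to constants. The last four rows concern bounded densities with unrestricted support.}\label{tab}
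\medskip
\begin{tabular}{lll}
\toprule
 & MMD metric & $L_2$ metric\\
\midrule
RFF-MMD, sufficient \citep{choikim} & $n$ & $n^{\frac{2d}{4s+d}}$, on a fixed cube\\
RFF-MMD, necessary & $n$ & $n^{\frac{4s+2d}{4s+d}}$\\
Our sketch test, sufficient & $\sqrt n\log^{5/2}n$ & $n^{\frac{2d}{4s+d}}+n^{\frac{2s+d}{4s+d}}\log^{5/2}n$\\
Any test on exact sketches, necessary & $\sqrt{n/\log n}$ & $\sqrt{n/\log n}$\\
Any test on noisy sketches, necessary & $\sqrt n$ & $n^{\frac{2s+d}{4s+d}}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

The closest work is \citet{choikim}. Besides the guarantees above, they proved that the RFF-MMD test is inconsistent for fixed $R$. Building on \citet{chwialkowski}, they used compactly supported characteristic functions to match the first two moments of the features, and then applied the central limit theorem. Our lower bounds develop this idea for $R$ growing polynomially in $n$. \citet{mukherjee} gave sufficient numbers of random features for a spectrally regularized test. We know of no earlier lower bound on a growing $R$ that covers every function of the sketches.

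Other fast tests use kernel thinning \citep{domingo}, Nystr\"om approximation \citep{chatalic}, or sketches that are not of Fourier type \citep{phillips}. \citet{cps} recently obtained minimax tests in near-linear time in fixed dimension, without tail assumptions, by storing the whole sample in Fenwick trees. Their running time is better than ours. Our subject is the number of Fourier features, which their method does not address.

Our test borrows two ideas from array processing. One is that $R$ sensors measure a covariance at about $R^2$ lags \citep{moffet,eldar}. The other is to suppress strong sources with an inverse covariance matrix \citep{capon}. That literature typically averages over independent snapshots. Here there is one sketch per sample, and high frequencies take over the role of the snapshots.

The scaling $R^2\ll n$ in our central limit theorem goes back to \citet{portnoy}. The proof uses saddlepoint inversion, studied in high dimension by \citet{tang} and, together with Gaussian concentration, by \citet{katsevich}. Those results assume decay of the characteristic function of a summand, which we do not have uniformly in the frequencies. We replace it by a count of solutions through B\'ezout's theorem, a device familiar from the study of convolutions on curves \citep{christ}.

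\subsection{Our contributions}
\begin{itemize}
\item \textbf{Limits of the RFF-MMD test (Section~\ref{sec:lower}).} For any random or deterministic frequencies, its separation is at least of order $R^{-1/2}$ in the MMD metric and $R^{-s/(2s+d)}$ in the $L_2$ metric (Theorem~\ref{thm:rff}). In particular, the support assumption of \citet{choikim} cannot be removed.
\item \textbf{Limits of all sketch tests (Section~\ref{sec:lower}).} No function of the sketches can do better than replace $R$ by $R^2$ in these rates (Theorem~\ref{thm:all}). This holds for exact sketches when $R^2\log n\lesssim n$, and for noisy sketches when $R\lesssim n$.
\item \textbf{A test that reaches these limits (Section~\ref{sec:upper}).} The replacement of $R$ by $R^2$ is achievable up to logarithms in the MMD metric, and in the $L_2$ metric when $s\ge d/2$ (Theorems~\ref{thm:L2} and~\ref{thm:mmd}).
\end{itemize}

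\paragraph{Organization.} Section~\ref{sec:back} defines the testing problems and the classes of tests. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower and upper bounds, and Section~\ref{sec:disc} states what remains open. Auxiliary lemmas and all proofs are in the appendix.

\section{Background}\label{sec:back}

\subsection{Two-sample problem}
We observe independent samples $X_1,\dots,X_n\sim P_X$ and $Y_1,\dots,Y_n\sim P_Y$ on $\R^d$, with $n\ge2$. Let $\phi_X,\phi_Y$ be the characteristic functions, let $\hat\phi_X,\hat\phi_Y$ be their empirical versions, and put
\[
\xi:=\phi_X-\phi_Y .
\]
Let $\mathcal C_\infty$ be the class of pairs with densities $p_X,p_Y$ bounded by $M_2$. Let $\mathcal C_s$ be the subclass on which $\int|\omega|^{2s}|\xi(\omega)|^2d\omega\le M_1^2$. Up to the normalization of $M_1$, this is the Sobolev class of \citet{choikim} without their support restriction.

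Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test has \emph{level} $\alpha$ if it rejects with probability at most $\alpha$ at every pair $(P,P)\in\mathcal C_\infty$. For a class $\mathcal C$ and a metric, the \emph{uniform separation} of a test $\Delta$ is the infimum of all $\epsilon$ such that $\Delta$ has power at least $1-\beta$ at every pair in $\mathcal C$ at distance at least $\epsilon$. We write $\rho_{L_2}(\Delta)$ for the separation on $\mathcal C_s$ in the metric $\|p_X-p_Y\|_2$. Its minimax order is $n^{-2s/(4s+d)}$ \citep{liyuan,schrab}.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,s,M_1,M_2,\alpha,\beta$ and the kernel, but never on $n$, $R$ or the frequencies.

\subsection{Maximum Mean Discrepancy}
Fix a nonzero real translation-invariant kernel with spectral density $\lambda\in L^1(\R^d)$, so that
\[
\MMD^2(P_X,P_Y)=\int|\xi(\omega)|^2\lambda(\omega)\,d\omega .
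\]
We write $\rho_{\MMD}(\Delta)$ for the uniform separation on $\mathcal C_\infty$ in this distance. The minimax rate in MMD is $n^{-1/2}$ \citep{kimschrab}. Our lower bounds hold for every such kernel. The upper bound assumes that, for some $K_0,\nu>0$,
\begin{equation}\label{eq:kernel}
\lambda(\omega)\le K_0\prod_{i=1}^d(1+|\omega_i|)^{-1-\nu}.
\end{equation}
Gaussian, Laplace and Mat\'ern kernels satisfy \eqref{eq:kernel}, in both radial and product form.

\subsection{Fourier features and sketch tests}
A \emph{design} is a random list $\omega_1,\dots,\omega_R\in\R^d$ that is independent of the data. Its joint law is arbitrary and may depend on $n$. This includes deterministic lists and i.i.d.\ draws for any kernel and bandwidth.

A \emph{sketch test} is a measurable function of the design, of auxiliary randomness independent of the data, and of the values $\hat\phi_X(\omega_r),\hat\phi_Y(\omega_r)$ for $r\le R$. For $\tau\in[0,1]$, a \emph{$\tau$-sketch test} sees instead the noisy values
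\[
\tilde\phi(\omega_r)=\hat\phi(\omega_r)+\tau n^{-1/2}(g_r+\ii g_r').
\]
The variables $g_r,g_r'$ are standard normal and independent across list entries and samples. Thus $\tau=0$ is the exact model. A fixed $\tau>0$ requires the test to tolerate errors that are a fixed fraction of $n^{-1/2}$.

\subsection{Permutation tests}
A \emph{permutation sketch test} starts from any statistic computed from the design and the exact sketches. Its $p$-value is the fraction of permutations of the pooled sample for which the statistic is at least its observed value, and it rejects when this fraction is at most $\alpha$. The \emph{RFF-MMD test} uses
\[
V=\frac1R\sum_{r=1}^R|\hat\phi_X(\omega_r)-\hat\phi_Y(\omega_r)|^2 .
\]
The unbiased version of this statistic equals $V+(V+V_+-4)/(2n-2)$, where $V_+=R^{-1}\sum_r|\hat\phi_X(\omega_r)+\hat\phi_Y(\omega_r)|^2$ is permutation invariant. The two tests of \citet{choikim} therefore coincide for equal sample sizes.

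\section{Lower bounds on the number of features}\label{sec:lower}

\subsection{Preliminaries and intuition}
Fix an even Schwartz density $f$ whose characteristic function $\phi_0$ is supported in $(-\frac12,\frac12)^d$. For example, square and normalize the Fourier transform of a narrow even bump function. Put $f_\delta(x)=\delta^df(\delta x)$, and let $g_L$ be the density of $N(0,L^2I)$. For $h\in(0,1]$ define
\begin{equation}\label{eq:hard}
p_0=\tfrac12f_\delta+\tfrac12g_L,\qquad p_\theta(x)=p_0(x)+\tfrac h2\cos(\theta\cdot x)f_\delta(x).
\end{equation}
Here $\theta$ ranges over a set $\Theta$ of $D$ points with $\theta_1\ge\delta$ and with mutual $\ell_\infty$ distances at least $\delta$. The characteristic functions of $p_\theta$ and $p_0$ differ by
\begin{equation}\label{eq:bump}
\xi_\theta(\omega)=\tfrac h4\bigl\{\phi_0((\omega-\theta)/\delta)+\phi_0((\omega+\theta)/\delta)\bigr\}.
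\end{equation}
Since $\xi_\theta(0)=0$, each $p_\theta$ is a density. We say that a design \emph{misses} $\theta$ if $\xi_\theta(\omega_r)=0$ for all $r$. The functions $\xi_\theta$ have disjoint supports, so every list misses all but at most $R$ points of $\Theta$.

\begin{lemma}\label{lem:hard}
For every integer $D\ge C$ and for each of the following statements, one can choose $\delta$ and $\Theta$ so that it holds for all $\theta\in\Theta$, all $h\in(0,1]$ and all large $L$.
\begin{enumerate}
\item[(a)] $(p_\theta,p_0)\in\mathcal C_\infty$ and $\MMD(p_\theta,p_0)\ge chD^{-1/2}$.
\item[(b)] $(p_\theta,p_0)\in\mathcal C_s$ and $\|p_\theta-p_0\|_2\ge chD^{-s/(2s+d)}$.
\end{enumerate}
\end{lemma}

When $D\gg R$, the features have the same means under $p_\theta$ and $p_0$ for most $\theta$. This will defeat the RFF-MMD test. When $D\gg R^2$, their covariances also agree for most $\theta$. To defeat every sketch test, we must further rule out information hidden in the fine digits of the sketch. The wide component $g_L$ serves this purpose, because its contribution to the sketch is nearly Gaussian in total variation. Write
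\[
F(x)=(\cos\omega_r\cdot x,\ \sin\omega_r\cdot x)_{r\le R}\in\R^{2R}.
\]

\begin{proposition}\label{prop:clt}
There are universal constants $c,C$ with the following property. Let $\omega_1,\dots,\omega_R\in\R^d$ be nonzero and distinct up to sign, and let $R^2\log n\le cn$. If $Z_1,\dots,Z_n$ are i.i.d.\ $N(0,L^2I)$, then
\[
\limsup_{L\to\infty}\ \TV\Bigl(\sqrt{2/n}\,\sum_{i=1}^nF(Z_i),\ N(0,I_{2R})\Bigr)\le \frac{CR}{\sqrt n}.
\]
\end{proposition}

The bound does not depend on the sizes of the frequencies or on the additive relations among them.

\subsection{Main results}

\begin{theorem}\label{thm:rff}
For every design with $R\le cn^2$, the RFF-MMD test $\Delta$ satisfies
\[
\rho_{\MMD}(\Delta)\ge cR^{-1/2}\qquad\text{and}\qquad\rho_{L_2}(\Delta)\ge cR^{-s/(2s+d)} .
\]
\end{theorem}

The first bound shows that the choice $R=n$ in \citet[Theorem~7]{choikim} is optimal up to a constant. By the second, the minimax $L_2$ rate on unbounded supports requires
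\[
R\ge c\,n^{(4s+2d)/(4s+d)} .
\]
This exceeds $n$ by a power of $n$ for every $s$. Direct evaluation of the features then costs more than the quadratic-time MMD statistic.

This exponent is exact. The proof of \citet[Theorem~6]{choikim} uses the support only through $\sup|\xi|^2\le C\|p_X-p_Y\|_2^2$. With the trivial bound $\sup|\xi|^2\le4$ in its place, their condition on $R$ becomes $R\,\|p_X-p_Y\|_2^2\ge Cn^{2d/(4s+d)}$, which gives the same exponent.

\begin{theorem}\label{thm:all}
Let $\Delta$ be a level-$\alpha$ test with $R$ frequencies. Suppose that either
\begin{enumerate}
\item[(i)] $\Delta$ is a sketch test or a permutation sketch test, and $R^2\log n\le cn$; or
\item[(ii)] $\Delta$ is a $\tau$-sketch test with $\tau>0$, and $R\le\tau^2n$.
\end{enumerate}
Then, with $c$ depending also on $\tau$ in case (ii),
\[
\rho_{\MMD}(\Delta)\ge cR^{-1}\qquad\text{and}\qquad\rho_{L_2}(\Delta)\ge cR^{-2s/(2s+d)} .
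\]
\end{theorem}

The last two rows of Table~\ref{tab} follow by comparing these bounds with the minimax rates.

\section{Optimal use of the Fourier features}\label{sec:upper}

Let $\Omega=[-1,1]^d$ and $\ell=\log n$. For a box $\Omega'$, let $\mathcal E(\Omega')$ denote the average of $|\xi|^2$ over $\Omega'$. We first build a test that detects $\mathcal E(\Omega)\ge\eta$ when both densities are bounded by $M$. It consists of an average and a family of scans, and it rejects if any of them does. The average detects a $\xi$ that is small on a large set. The scans detect a $\xi$ that is large on a small set. The constants $C_1,C_2,C_3$ below are fixed in the proof.

\paragraph{The average.} Draw $R_0=\lceil C_2((n\eta)^{-2}+\ell\eta^{-1/2})\rceil$ independent uniform frequencies from $\Omega$. Reject if $U>\eta/8$, where
\[
U=\frac1{R_0}\sum_{r=1}^{R_0}\Bigl[\frac n{n-1}\bigl(|\tilde\phi_X|^2+|\tilde\phi_Y|^2\bigr)-2\operatorname{Re}\tilde\phi_X\overline{\tilde\phi_Y}\Bigr](\omega_r)-\frac{2+4\tau^2}{n-1}.
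\]
For $\tau=0$ this is the unbiased RFF-MMD statistic.

\paragraph{The scans.} For each $B=b^d$ with $b\in\{1,2,4,\dots\}$ and $B\le B_{\max}:=\min\{\eta^{-1/2},(n/\ell)^{2/3}\}$, run the following scan $C_3$ times, with fresh frequencies each time. Put
\[
J=\{0,\dots,b-1\}^d,\qquad K=\bigl\lceil\sqrt{\ell/\eta}\,/B\bigr\rceil,\qquad T=2\lceil20\ell\rceil+1,\qquad L=\sqrt{2\pi}\,(Mn^6)^{1/d}.
\]
\begin{enumerate}
\item Let $G=(I+\Gamma)/b$, where the $d\times d$ matrix $\Gamma$ has independent entries uniform on $[-\frac1{2d},\frac1{2d}]$. Independently draw $a_1,\dots,a_K$ uniformly from $4\Omega$, $a_1',\dots,a_K'$ uniformly from $\Omega$, and $u_1,\dots,u_T$ from $N(0,L^2I)$.
\item Add to the design the frequencies $Gj$ for $j\in J-J$. For all $t$ and $k$, also add $u_t+a_k+Gj$ for $j\in J+J$ and $u_t+a_k'+Gj$ for $j\in J$.
\item Let $\tilde\Sigma$ be the Hermitian part of the $B\times B$ matrix $\bigl((\tilde\phi_X+\tilde\phi_Y)(G(j-j'))\bigr)_{j,j'\in J}$, and set $A=(I+\tilde\Sigma)^{-1}$. If the inverse does not exist, the scan does not reject.
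\item For each index $\iota=(k,k',j_0)\in\{1,\dots,K\}^2\times J$ and each $t$, set $Q_{X,t}=z'^*Az/B$, where
\[
z=\sqrt n\,\bigl(\tilde\phi_X(u_t+a_k+Gj_0+Gj)\bigr)_{j\in J},\qquad z'=\sqrt n\,\bigl(\tilde\phi_X(u_t+a_{k'}'+Gj)\bigr)_{j\in J}.
\]
Define $Q_{Y,t}$ likewise, and let $S_\iota$ be the median over $t$ of $|Q_{X,t}-Q_{Y,t}|$. Reject if $S_\iota>C_1/\sqrt B$ for some $\iota$.
\end{enumerate}
In view of \eqref{eq:cov}, $S_\iota$ probes $\xi$ at the frequency
\[
\omega_\iota=a_k+Gj_0-a'_{k'}.
\]
A scan thus examines $BK^2$ frequencies to accuracy $B^{-1/2}$ while using only $O(BK\ell)$ features. The matrix $A$ keeps the variance of order $1/B$ even when much of the mass lies in a small region.

\begin{proposition}\label{prop:box}
Let $\kappa\ge1$. There is a constant $C=C(d,\alpha,\beta,\kappa)$, and a choice of $C_1,C_2,C_3$, for which the following holds. Suppose that $\tau\in[0,1]$, $n\ge C$, $n^{-2}\le\eta\le4$ and $n\eta\ge C\min\{1,\sqrt M\}$. Then the test above uses at most
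\[
C\bigl((n\eta)^{-2}+\eta^{-1/2}\log^{5/2}n\bigr)
\]
frequencies. For densities bounded by $M$, it rejects with probability
\begin{enumerate}
\item[(a)] at most $\min\{\alpha,C(n\eta)^{-2}\}$ if $P_X=P_Y$;
\item[(b)] at least $1-\beta$ if $\mathcal E(\Omega)\ge\eta$ and $\mathcal E(4\Omega)\le\kappa\,\mathcal E(\Omega)$.
\end{enumerate}
\end{proposition}

With $R$ frequencies in total, the sketches cost $O(nR)$ arithmetic operations and the quadratic forms cost $O(R^2)$. The inverses cost $O(B_{\max}^{2.81})=O(n^{1.88})$ by the method of \citet{strassen}.

\subsection{Uniform separation in the $L_2$ metric}

\begin{theorem}\label{thm:L2}
For every $\tau\in[0,1]$ and $Cn^{-2s/(4s+d)}\le\epsilon\le1$, there is a level-$\alpha$ $\tau$-sketch test $\Delta$ with $\rho_{L_2}(\Delta)\le\epsilon$ and
\[
R\le C\bigl(n^{-2}\epsilon^{-4-2d/s}+\epsilon^{-1-d/(2s)}\log^{5/2}n\bigr).
\]
In particular, the minimax rate is attained with $R\le C\bigl(n^{2d/(4s+d)}+n^{(2s+d)/(4s+d)}\log^{5/2}n\bigr)$.
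\end{theorem}

The test is sub-quadratic for all $s>d/4$, the range that \citet{choikim} obtained on a cube. For $s<d/2$ it even matches their number of features. For $s\ge d/2$ its number of features is optimal up to the logarithm among tests on noisy sketches, by Theorem~\ref{thm:all}(ii). For $s>3d/4$, Theorem~\ref{thm:all}(i) shows that their count $n^{2d/(4s+d)}$ is insufficient on unbounded supports even with exact sketches.

\subsection{Uniform separation in the MMD metric}

\begin{theorem}\label{thm:mmd}
Assume \eqref{eq:kernel}. For every $\tau\in[0,1]$ and $Cn^{-1/2}\le\epsilon\le1$, there is a level-$\alpha$ $\tau$-sketch test $\Delta$ with $\rho_{\MMD}(\Delta)\le\epsilon$ and $R\le C\epsilon^{-1}\log^{5/2}n$. The constant $C$ does not depend on $M_2$.
\end{theorem}

Theorems~\ref{thm:rff}, \ref{thm:all} and~\ref{thm:mmd} together give our main conclusion.

\begin{corollary}
Assume \eqref{eq:kernel} and fix a sufficiently large $C_0$. For all large $n$, the least number $R^\star$ of frequencies with which a level-$\alpha$ sketch test achieves $\rho_{\MMD}\le C_0n^{-1/2}$ satisfies
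\[
c\sqrt{n/\log n}\ \le\ R^\star\ \le\ C\sqrt n\,\log^{5/2}n .
\]
The RFF-MMD test needs at least $cn$ frequencies for the same guarantee. Here $c$ may depend on $C_0$.
\end{corollary}

The upper bound extends to arbitrary distributions if one adds independent $N(0,t^2I)$ noise to the observations before sketching. This produces bounded densities. It moves each distribution by at most $\{\int(1-e^{-t^2|\omega|^2/2})^2\lambda(\omega)d\omega\}^{1/2}$ in MMD, which is below $1/n$ for small $t$.

\section{Discussion}\label{sec:disc}
Up to logarithms, $\sqrt n$ Fourier features are necessary and sufficient for minimax testing in the MMD metric. The linear count of \citet{choikim} is sharp for their statistic, as is the need for a support assumption in their $L_2$ theorem.

Several gaps remain. The two bounds on $R^\star$ differ by a factor $\log^3n$. In the $L_2$ metric, our exponents match only for noisy sketches and $s\ge d/2$. Our proof for exact sketches stops at $R^2\log n\asymp n$, the limit of Proposition~\ref{prop:clt}. The lower bounds do not cover frequencies chosen from the data. Finally, the test is a theoretical construction. Its constants grow quickly with $d$, it uses frequencies of polynomial size in $n$, and we have not evaluated it numerically.

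\appendix
\section{Technical lemmas}
The first lemma collects four standard results.

\begin{lemma}\label{lem:std}\leavevmode
\begin{enumerate}
\item[(a)] \emph{(Berry--Esseen.)} Let $W_i$ be independent and centered, with total variance $v$. The Kolmogorov distance between $\sum W_i$ and $N(0,v)$ is at most $v^{-3/2}\sum\E|W_i|^3$.
\item[(b)] \emph{(Matrix Chernoff; \citealp[Theorem~1.1]{tropp}.)} Let $\zeta_1,\dots,\zeta_m\in\R^k$ be i.i.d., with $\E\zeta_i\zeta_i^\top=I$ and $|\zeta_i|^2\le k$. Then $\sum\zeta_i\zeta_i^\top\succeq(m/2)I$ except with probability at most $ke^{-m/(8k)}$.
\item[(c)] \emph{(B\'ezout.)} The number of nonsingular solutions of a square system of polynomial equations is at most the product of the degrees.
\item[(d)] \emph{(Gaussian concentration.)} A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.
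\end{enumerate}
\end{lemma}

The next lemma is the reason that $R^2$ appears in Theorem~\ref{thm:all}.

\begin{lemma}\label{lem:smooth}
Fix any list of $R$ frequencies and let $\sigma^2\ge R$. Let $\mathcal L_\theta$ be the law of $\sum_{i\le m}F(X_i)+\sigma g$, where the $X_i$ are i.i.d.\ with density $(1+\cos\theta\cdot x)f_\delta(x)$ and $g\sim N(0,I_{2R})$ is independent of them. Define $\mathcal L_0$ in the same way with density $f_\delta$. Then
\[
\frac1D\sum_{\theta\in\Theta}\TV(\mathcal L_\theta,\mathcal L_0)\le\frac RD+\frac{mR}{\sigma^2\sqrt D}.
\]
\end{lemma}
\begin{proof}
The points that are not missed contribute at most $R/D$. For the others, replace one summand at a time to get $\TV(\mathcal L_\theta,\mathcal L_0)\le m\,t_\theta$, where $t_\theta$ is the distance for $m=1$.

Put $T_{j,\theta}=\int F(x)^{\otimes j}\cos(\theta\cdot x)f_\delta(x)dx$. The density $\varphi_\sigma$ of $\sigma g$ satisfies $\int\varphi_\sigma(y-a)\varphi_\sigma(y-b)/\varphi_\sigma(y)\,dy=e^{a\cdot b/\sigma^2}$. The Cauchy--Schwarz inequality with weight $\varphi_\sigma$, followed by expansion of the exponential, gives
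\[
4t_\theta^2\le\sum_{j\ge0}\frac{|T_{j,\theta}|^2}{j!\,\sigma^{2j}} .
\]
If $\theta$ is missed, then $T_{0,\theta}=T_{1,\theta}=0$. By the support of $\phi_0$, the functions $\sqrt2\cos(\theta\cdot x)$, $\theta\in\Theta$, are orthonormal in $L^2(f_\delta)$. Since $|F|^2=R$, Bessel's inequality gives $\sum_\theta|T_{j,\theta}|^2\le R^j$. Hence the sum of $t_\theta^2$ over the missed points is at most $\sum_{j\ge2}(R/\sigma^2)^j/j!\le(R/\sigma^2)^2$. One more application of Cauchy--Schwarz finishes the proof.
\end{proof}

The last lemma says that the random lattice of a scan does not cluster.

\begin{lemma}\label{lem:lattice}
Let $G,J,B$ be as in a scan, and put $J^\circ=(J-J)\setminus\{0\}$. Then $\|Gj\|_\infty\le3/2$ for $j\in J-J$, and every measurable $w\ge0$ satisfies
\[
\E\sum_{j\in J^\circ}w(Gj)\le(9d)^dB\int_{2\Omega}w .
\]
\end{lemma}
\begin{proof}
Since $\|\Gamma j\|_\infty\le\|j\|_\infty/2$, we have $\|j\|_\infty/(2b)\le\|Gj\|_\infty\le3\|j\|_\infty/(2b)$. For $j\ne0$, the coordinates of $Gj$ are independent, each with density at most $bd/\|j\|_\infty$. At a point $x$ with $\|x\|_\infty=r$, only those $j$ with $\max\{1,2br/3\}\le\|j\|_\infty\le2br$ have positive density. There are at most $(6br)^d$ of them, and each has density at most $(3d/(2r))^d$. The product of these bounds is $(9d)^dB$.
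\end{proof}

\section{Proofs}
\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm of a vector and the volume of a set. For matrices, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ are the operator and Hilbert--Schmidt norms. The product $z\cdot w$ is bilinear, also for complex vectors. We put $\T=\R/2\pi\mathbb Z$ and $\gamma=(1-\alpha-\beta)/10$. Other symbols introduced in a proof are local to it.

\subsection{Proof of Lemma~\ref{lem:hard}}
Both densities are at most $\delta^d\|f\|_\infty+\|g_L\|_\infty$. This is at most $M_2$ for small $\delta$ and large $L$.

(a) Since $\lambda$ is even and nonzero, there are $a>0$ and a bounded set $E\subset\{\omega:\omega_1>a\}$ of positive volume on which $\lambda\ge a$. As $\delta\to0$, the function
\[
\lambda_\delta(\theta)=\delta^{-d}\int\phi_0((\omega-\theta)/\delta)^2\lambda(\omega)\,d\omega
\]
converges in $L^1$ to $\|\phi_0\|_2^2\lambda$. So for all small $\delta$, the set $\{\theta\in E:\lambda_\delta(\theta)\ge a\|\phi_0\|_2^2/2\}$ has volume at least $|E|/2$. A maximal $\delta$-separated subset of it has at least $|E|/(2(2\delta)^d)$ points. Choose $\delta$ to make this number equal to $D$, and keep $D$ of the points. By \eqref{eq:bump}, $\MMD^2\ge h^2\delta^d\lambda_\delta(\theta)/16\ge ch^2/D$.

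(b) Let $m=\lceil D^{1/d}\rceil$, $\delta=c_0m^{-2s/(2s+d)}$ and $\Theta\subset\delta\{1,\dots,m\}^d$. By \eqref{eq:bump},
\[
\int|\omega|^{2s}|\xi_\theta|^2\le C(\delta m)^{2s}\delta^d=Cc_0^{2s+d},
\]
which is at most $M_1^2$ for small $c_0$. Plancherel's identity gives $\|p_\theta-p_0\|_2^2=ch^2\delta^d\ge ch^2D^{-2s/(2s+d)}$. \qed

\subsection{Proof of Proposition~\ref{prop:clt}}
All constants in this proof are universal. We begin with distinct positive integer frequencies $m_1,\dots,m_R$ and i.i.d.\ uniform points $U_i\in\T$. Put
\[
k=2R,\qquad\zeta(u)=\sqrt2\,(\cos m_ju,\sin m_ju)_{j\le R},\qquad S=n^{-1/2}\sum_{i\le n}\zeta(U_i).
\]
The vector $\zeta=\zeta(U_1)$ has mean zero and covariance $I$, and $|\zeta|^2=k$. We claim that
\begin{equation}\label{eq:circle}
\TV(S,N(0,I_k))\le Ck/\sqrt n .
\end{equation}
Let $r_0^2=4k\log n$ and $r^2=A_0k\log n$, where $A_0\ge16$ is a large constant. Once $A_0$ is fixed, the hypothesis on $R$ makes $\varepsilon_0:=kr^2/n$ as small as we wish.

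\subsubsection*{A uniform Cram\'er condition}
We show that, for every $t\in\R^k$,
\begin{equation}\label{eq:cramer}
1-|\E e^{\ii t\cdot\zeta}|\ge c\min\{|t|^2,1/k\}.
\end{equation}
Let $w(u)=t\cdot\zeta(u)$. The quantity $\E(w(U_1+v)-w(U_1))^2$ is continuous in $v$, vanishes at $v=0$, and has average $2|t|^2$ over $v\in\T$. Choose $v$ at which it equals $\min\{|t|^2,1/k\}$. The increment $w(u+v)-w(u)$ has the form $t'\cdot\zeta(u)$, with $|t'|^2$ equal to this minimum. Its modulus is therefore at most $1$. Hence
\[
\tfrac12|t'|^2\le\E\bigl|e^{\ii w(U_1+v)}-e^{\ii w(U_1)}\bigr|^2\le4\bigl(1-|\E e^{\ii w(U_1)}|^2\bigr),
\]
which gives \eqref{eq:cramer}.

\subsubsection*{A component with bounded density}
Let $m=\lfloor n/3\rfloor$. Call a block of $m$ points \emph{good} if $\sum\zeta(U_i)\zeta(U_i)^\top\succeq(m/2)I$. By the Cauchy--Binet formula, a good block contains $k$ points whose vectors $\zeta(U_i)$ have determinant at least $2^{-k/2}$ in modulus.

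Consider the map $\Psi(u_1,\dots,u_k)=\sum\zeta(u_i)$ from $\T^k$ to $\R^k$. Differentiation rotates the $j$th pair of coordinates of $\zeta$ and multiplies it by $m_j$. So the Jacobian of $\Psi$ has modulus
\[
|\det(\zeta(u_1),\dots,\zeta(u_k))|\prod_jm_j^2 .
\]
In the $2k$ variables $\cos u_i,\sin u_i$, the equation $\Psi=y$ consists of $k$ quadratic constraints and two equations of degree $m_j$ for each $j$. By Lemma~\ref{lem:std}(c), it has at most $2^k\prod_jm_j^2$ solutions with nonzero Jacobian. The factor $\prod_jm_j^2$ cancels in the change of variables formula. Thus the uniform law on $\T^k$, restricted to the set where the determinant is at least $2^{-k/2}$ in modulus, has an image with density at most $(2\pi)^{-k}2^k2^{k/2}\le1$.

Now condition on the other points of the block and sum over the at most $m^k$ choices of $k$ points. It follows that the law of $n^{-1/2}\sum_{i\le m}\zeta(U_i)$, restricted to good blocks, has a density $f_1\le m^kn^{k/2}\le n^{2k}$.

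\subsubsection*{Inversion}
Let $f_*$ be the density of $S$ restricted to the event that the first two blocks are good. It is continuous and compactly supported. Write $\mu(w)=\E e^{w\cdot\zeta}$, and let $\mathcal M_1,\mathcal M_*$ be the Laplace transforms of $f_1,f_*$. Then $\mathcal M_*(z)=\mathcal M_1(z)^2\mu(z/\sqrt n)^{n-2m}$. With $z=y+\ii t$ and $\varphi$ the standard normal density on $\R^k$, Fourier inversion gives
\begin{equation}\label{eq:inv}
f_*(y)=(2\pi)^{-k}\int\mathcal M_*(z)e^{-z\cdot y}dt=\varphi(y)\int\mathcal M_*(z)e^{-z\cdot z/2}\varphi(t)\,dt .
\end{equation}
For real $|y|\le2r$ we have $|y\cdot\zeta|\le\sqrt n$, and so $\mu(y/\sqrt n)\le1+|y|^2/n$.

Consider first $|y|\le r_0$ and $|z|>r$, so that $|t|\ge r/2$. Write $e^{y\cdot\zeta/\sqrt n}$ as $e^{-1}$ plus a nonnegative term and apply \eqref{eq:cramer}. Since $r^2/n\le1/k$, this yields $|\mu(z/\sqrt n)|\le1+(r_0^2-cr^2)/n$. By Plancherel's identity,
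\[
\int|\mathcal M_1(y+\ii t)|^2dt=(2\pi)^k\int e^{2y\cdot x}f_1(x)^2dx\le(2\pi)^kn^{2k}e^{4r_0^2}.
\]
The contribution of this region to \eqref{eq:inv}, integrated over $y$, is therefore at most $\pi^{k/2}n^{2k}\exp(5r_0^2-cr^2/3)$. This is at most $1/n$ for large $A_0$.

Next let $|z|\le r$. By Lemma~\ref{lem:std}(b) and Cauchy--Schwarz, for small $\varepsilon_0$,
\[
\bigl|\mathcal M_*(z)-\mu(z/\sqrt n)^n\bigr|\,|e^{-z\cdot z/2}|\le e^{3r^2}\bigl(2ke^{-m/(8k)}\bigr)^{1/2}\le1/n .
\]

From now on let $y,t$ be independent standard normal vectors. Both $\Prob(|y|>r_0)$ and $\Prob(|z|>r)$ are at most $1/n$. Since $\TV(S,N(0,I))\le\int(\varphi-f_*)_+$, we obtain
\begin{equation}\label{eq:central}
\TV(S,N(0,I))\le\frac4n+\E\bigl[|e^{H(z)}-1|\,\one\{|z|\le r\}\bigr],\qquad H(z)=n\log\mu(z/\sqrt n)-\frac{z\cdot z}2 .
\end{equation}

\subsubsection*{The central region}
Let $|z|\le2r$ and $w=z/\sqrt n$, so that $|w\cdot\zeta|\le1/2$ and $|w|\le1/2$. Put $N(z)=(\E_\zeta|z\cdot\zeta|^4)^{1/4}$. The remainder $\varrho=e^{w\cdot\zeta}-1-w\cdot\zeta$ satisfies $|\varrho|\le|w\cdot\zeta|^2$. Hence $|\mu(w)-1|\le|w|^2\le1/4$, and $H$ is holomorphic on this ball. By Bessel's inequality, $|\nabla\mu(w)-w|=|\E\zeta\varrho|\le N(w)^2$. Since $|w|\le N(w)$, it follows that
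\[
|\nabla H(z)|\le4N(z)^2/\sqrt n\qquad(|z|\le2r).
\]
The norm $N$ satisfies $N(z)\le k^{1/4}|z|$ and $\E N(z)^4=8k^2$. By Lemma~\ref{lem:std}(d), the variable $W=(N(z)-2\sqrt k)_+/k^{1/4}$ has $\Prob(W>x)\le e^{-x^2/2}$. Also $W\le|z|$. On $\{|z|\le2r\}$ we therefore have
\[
|\nabla H|^2\le C(k^2+kW^4)/n\le C\varepsilon_0(1+W^2).
\]
Let $\E'$ denote expectation restricted to $\{|z|\le2r\}$. For any fixed $C'$ and small $\varepsilon_0$, we conclude that
\begin{equation}\label{eq:grad}
\E'|\nabla H|^2\le128k^2/n,\qquad\E'e^{C'|\nabla H|^2}\le2 .
\end{equation}

We finish with the Maurey--Pisier rotation argument \citep{pisier}. The function $\Phi(v)=e^{|v|}-1$ is convex on $\mathbb C$ and dominates $|e^v-1|$. Since $H$ is holomorphic and $H(0)=0$, it has mean zero on $\{|z|\le r\}$, an event of probability at least $1/2$. Let $z'$ be an independent copy of $z$ and put $z_a=z\sin a+z'\cos a$. The pair $(z_a,\partial_az_a)$ has the law of $(z,z')$, and $|z_a|\le2r$ whenever $|z|,|z'|\le r$. Apply Jensen's inequality first over $z'$ and then over $a\in[0,\pi/2]$:
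\begin{align*}
\E\bigl[\Phi(H(z))\one\{|z|\le r\}\bigr]
&\le2\,\E\bigl[\Phi(H(z)-H(z'))\one\{|z|,|z'|\le r\}\bigr]\\
&\le2\,\E'\Phi\bigl(\tfrac\pi2\nabla H(z)\cdot z'\bigr)\ \le\ C\,\E'\bigl[|\nabla H|e^{C|\nabla H|^2}\bigr].
\end{align*}
The last step integrates out the complex Gaussian variable $\nabla H(z)\cdot z'$. By \eqref{eq:grad} and Cauchy--Schwarz, the right side is at most $Ck/\sqrt n$. With \eqref{eq:central}, this proves \eqref{eq:circle}.

\subsubsection*{Passage to real frequencies}
The additive group generated by $\omega_1,\dots,\omega_R$ is free, with some basis $v_1,\dots,v_q$. Put $\vartheta(x)=(v_l\cdot x)_{l\le q}\in\T^q$. Then $\omega_j\cdot x=\mathbf m_j\cdot\vartheta(x)$ modulo $2\pi$, for nonzero vectors $\mathbf m_j\in\mathbb Z^q$ that are distinct up to sign. The normalized sum in the proposition is thus a continuous function of $\vartheta(Z_1),\dots,\vartheta(Z_n)$. Let $\mathcal L$ be its law when these $n$ points are replaced by independent uniform points of $\T^q$.

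As the integer $a$ tends to infinity, $(U_1,aU_1,\dots,a^{q-1}U_1)$ converges weakly to the uniform law on $\T^q$. For large $a$, the integers $\mathbf m_j\cdot(1,a,\dots,a^{q-1})$ are nonzero and distinct up to sign. Changing the sign of a frequency only reflects one coordinate. Total variation is weakly lower semicontinuous, so \eqref{eq:circle} holds for $\mathcal L$.

It remains to prove convergence to $\mathcal L$ in total variation. Write $Z_i=Z_i'+Z_i''$ with independent $Z_i'\sim N(0,(L^2-1)I)$ and $Z_i''\sim N(0,I)$. The nontrivial Fourier coefficients of $\vartheta(Z_i')$ tend to zero, so $\vartheta(Z_i')$ converges weakly to the uniform law. Given $(\vartheta(Z_i'))_i=\mathbf t\in\T^{qn}$, the sum is a real-analytic function $\Psi_{\mathbf t}$ of $(Z_i'')_i$. Call its law $\mathcal K_{\mathbf t}$.

No nontrivial linear combination of the coordinates of $F$ is constant. Hence we can choose $Z_1'',\dots,Z_k''$ one at a time so that the differential of $\Psi_{\mathbf t}$ has rank $k$. By analyticity it has rank $k$ almost everywhere. Near such a point, $\Psi_{\mathbf t'}$ together with suitable linear coordinates is a diffeomorphism, which depends $C^1$-continuously on $\mathbf t'$ near $\mathbf t$. The image of a continuous density supported in that neighborhood is therefore $L^1$-continuous at $\mathbf t$. Finite combinations of such densities approximate the Gaussian density in $L^1$. So $\mathbf t\mapsto\mathcal K_{\mathbf t}$ is continuous in total variation, and uniformly so by compactness.

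Finally, partition $\T^{qn}$ into finitely many small boxes. Their probabilities converge to their uniform probabilities, and $\mathcal K_{\mathbf t}$ is nearly constant on each. The mixtures of the $\mathcal K_{\mathbf t}$ therefore converge to $\mathcal L$ in total variation. \qed

\subsection{Proof of Theorem~\ref{thm:rff}}
Take $D=\lceil CR\rceil\ge R/\gamma$ in Lemma~\ref{lem:hard}. Some $\theta\in\Theta$ is missed with probability at least $1-\gamma$. For large $L$, with probability at least $1-\gamma$, every nonzero frequency in the design satisfies $e^{-L^2|\omega_r|^2/2}\le1/2$. Fix a list with both properties. We show that, for a small constant $h$, the power at $(p_\theta,p_0)$ is then at most $\alpha+2\gamma$. The overall power is thus at most $\alpha+4\gamma<1-\beta$, and Lemma~\ref{lem:hard} gives the theorem.

Zero frequencies do not affect the test, so we delete them. If none remain, the test never rejects. Let $\psi$ be $F/\sqrt R$ minus its mean under $p_0$, so that $|\psi|\le2$. Let $\Sigma$ be its covariance under $p_0$, and put $\sigma=\|\Sigma\|_{\HS}$. The characteristic function of $p_0$ has modulus at most $3/4$ on the list. Hence $\tr\Sigma\ge7/16$ and $\sigma\ge\tr\Sigma/\sqrt{2R}\ge1/(4\sqrt R)$. The hypothesis $R\le cn^2$ therefore makes $n\sigma$ as large as we wish.

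Let $Z_1,\dots,Z_{2n}$ be the pooled sample. For $w\in\{\pm1\}^{2n}$ with zero sum, put
\[
H(w)=\sum_{i<j}w_iw_j\,\psi(Z_i)\cdot\psi(Z_j).
\]
Then $n^2V-2H$ is permutation invariant. So the $p$-value is $\mathsf p=\Prob_{w'}(H(w')\ge H(w))$, where $w$ is the true labeling and $w'$ is uniform.

\subsubsection*{Coupling with the null}
Write $p_\theta=(1-h)p_0+h\bar p$, where $\bar p\le2p_0$ is the density \eqref{eq:hard} with $h=1$. Draw $Z_1^0,\dots,Z_{2n}^0$ i.i.d.\ from $p_0$. Obtain $Z$ by replacing each of the first $n$ points, independently with probability $h$, by a draw from $\bar p$. Define $H^0$ and $\mathsf p^0$ from $Z^0$.

Since $\theta$ is missed, $\psi$ has mean zero under $\bar p$ as well. The terms $\psi(Z_i)\cdot\psi(Z_j)-\psi(Z_i^0)\cdot\psi(Z_j^0)$, $i<j$, are therefore uncorrelated. Each vanishes unless $i$ or $j$ is replaced, and so has second moment at most $2h\cdot2(4\sigma^2+\sigma^2)$. Hence, for every labeling,
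\begin{equation}\label{eq:couple}
\E(H-H^0)^2\le40hn^2\sigma^2 .
\end{equation}

\subsubsection*{Anti-concentration under the null}
We claim that for $a\in(0,1/2]$, $t>0$ and $n\sigma\ge1$,
\begin{equation}\label{eq:anti}
\Prob\bigl(|H^0(w)-H^0(w')|\le tn\sigma\bigr)\le C\bigl(a+ta^{-2}+a^{-6}(n\sigma)^{-1/2}\bigr).
\end{equation}
Let $I=\{i:w_i\ne w_i'\}$. Its size has mean $n$ and variance $O(n)$. So, except with probability $O(1/n)$, both $I$ and its complement have at least $n/2$ elements. Condition on such a $w'$ and let $m$ be the size of the complement. We have $H^0(w)-H^0(w')=2S_1\cdot S_2$, where
\[
S_1=\sum_{i\in I}w_i\psi(Z_i^0)\quad\text{and}\quad S_2=\sum_{i\notin I}w_i\psi(Z_i^0)
\]
are independent. Put $W=S_2^\top\Sigma S_2$. The variable $\psi^\top\Sigma\psi$ has mean $\sigma^2$ and is at most $4\sigma$, so its second moment is at most $4\sigma^3$. Consequently
\[
\E W=m\sigma^2,\qquad\Var W\le4m\sigma^3+2m^2\tr\Sigma^4\le4m\sigma^3+2m^2\|\Sigma\|^2\sigma^2 .
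\]
If $\|\Sigma\|\le a\sigma$, Chebyshev's inequality gives $\Prob(W\le m\sigma^2/2)\le16/(m\sigma)+8a^2$. Otherwise let $e$ be a top unit eigenvector of $\Sigma$. Then $W\ge\|\Sigma\|(e\cdot S_2)^2$, and Lemma~\ref{lem:std}(a) gives
\[
\Prob(W\le a^4m\sigma^2)\le\Prob\bigl((e\cdot S_2)^2\le a^2m\|\Sigma\|\bigr)\le a+C(am\sigma)^{-1/2}.
\]
In both cases $\Prob(W\le a^4m\sigma^2)\le C(a+(an\sigma)^{-1/2})$.

Given $S_2$, the product $S_1\cdot S_2$ is a sum of at least $n/2$ independent centered terms, each of variance $W$. For an independent copy of $\psi$,
\[
\E(\psi\cdot S_2)^2=m\sigma^2,\qquad\E(\psi\cdot S_2)^4\le12m^2\sigma^3+16m\sigma^2 .
\]
Hence $\E|\psi\cdot S_2|^3\le Cn^{3/2}\sigma^{5/2}$. On the event $W>a^4m\sigma^2$, the conditional Berry--Esseen error thus has expectation at most $Ca^{-6}(n\sigma)^{-1/2}$. On the same event, the approximating normal law gives mass at most $Cta^{-2}$ to $[-tn\sigma,tn\sigma]$. This proves \eqref{eq:anti}.

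\subsubsection*{Conclusion}
The indicators of $H(w')\ge H(w)$ and $H^0(w')\ge H^0(w)$ agree unless the event in \eqref{eq:anti} occurs or $|(H-H^0)(w')-(H-H^0)(w)|\ge tn\sigma$. By \eqref{eq:couple}, the latter event has probability at most $160h/t^2$. Choose $a$, then $t$, then $h$ and $c$, so that the two probabilities sum to at most $\gamma^2$. Then $\E|\mathsf p-\mathsf p^0|\le\gamma^2$. Since $\mathsf p^0$ is a valid $p$-value,
\[
\Prob(\mathsf p\le\alpha)\le\Prob(\mathsf p^0\le\alpha+\gamma)+\gamma\le\alpha+2\gamma .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:all}}
Take $h=1$ and $D=\lceil C'R^2\rceil$ in Lemma~\ref{lem:hard}, with $C'$ large. It suffices to find $\theta$ and a large $L$ for which the power at $(p_\theta,p_0)$ is below $1-\beta$. We compare this pair with $(p_0,p_0)$. The second sample has the same law in both cases. Each $X_i$ is drawn from $g_L$ with probability $1/2$, and otherwise from $(1+\cos\theta\cdot x)f_\delta$ or $f_\delta$, respectively. We condition on which points come from $g_L$.

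\subsubsection*{Noisy sketches}
The first sketch, multiplied by $n$, is $\sum F(X_i)+\tau\sqrt n\,g$ with $g\sim N(0,I_{2R})$. Apply Lemma~\ref{lem:smooth} with $\sigma^2=\tau^2n$. The power, averaged over $\theta$, is at most $\alpha+R/D+R/(\tau^2\sqrt D)$. This is below $1-\beta$ for large $C'$.

\subsubsection*{Exact sketches}
Fix the list. Removing zero frequencies and repetitions up to sign loses no information. Consider a set of $m\ge c'n$ indices of the first sample, where $c'$ is a constant. Let $d_\theta$ be the total variation distance between the laws of $\sum F(X_i)$, summed over this set, under $p_\theta$ and under $p_0$.

Except with probability $e^{-m/8}$, the number $m'$ of these points that come from $g_L$ is at least $m/4$. If $c$ is small in terms of $c'$, Proposition~\ref{prop:clt} applies to them, and $m'/2\ge R$. As $L\to\infty$, we may thus replace their sum by a $N(0,(m'/2)I)$ vector under both hypotheses, at a cost of $CR/\sqrt m$. Lemma~\ref{lem:smooth} with $\sigma^2=m'/2$ then gives
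\begin{equation}\label{eq:block}
\limsup_{L\to\infty}\frac1D\sum_{\theta\in\Theta}d_\theta\le C\Bigl(\frac R{\sqrt D}+\frac R{\sqrt m}\Bigr).
\end{equation}
Since $d_\theta\le1$, the reverse Fatou lemma gives the same bound after averaging over the design. For a sketch test take $m=n$. With $C'$ large, $c$ small and $L$ large, the average power is at most $\alpha+\gamma$.

\subsubsection*{Permutation sketch tests}
Let $\mathsf p$ be the $p$-value. Let $\hat{\mathsf p}$ be the corresponding fraction among $q=\lceil\gamma^{-3}\rceil$ independent uniform permutations. Chebyshev's inequality gives $\Prob(|\hat{\mathsf p}-\mathsf p|>\gamma)\le\gamma$. Hence $\Delta'=\one\{\hat{\mathsf p}\le\alpha+\gamma\}$ has level $\alpha+3\gamma$, and its power is at least that of $\Delta$ minus $\gamma$.

Group the indices of the first sample into $2^q$ blocks, according to the side on which each of the $q$ permutations places them. Each block size has mean $n2^{-q}$ and variance $O(n)$. A small $c$ forces $n$ to be large, so all blocks have at least $n2^{-q-1}$ elements except with probability $\gamma$. Given the permutations and the design, $\Delta'$ depends on the first sample only through the $2^q$ independent block sums of $F$. Add up \eqref{eq:block} over the blocks. With $C'$ large, $c$ small and $L$ large, the average power of $\Delta'$ is at most $\alpha+5\gamma$. That of $\Delta$ is then at most $\alpha+6\gamma<1-\beta$. \qed

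\subsection{Proof of Proposition~\ref{prop:box}}
Constants in this proof depend only on $d,\alpha,\beta,\kappa$. Since $B\le\eta^{-1/2}$, we have $BK\le2\sqrt{\ell/\eta}$. Each scan therefore uses $O(\ell^{3/2}\eta^{-1/2})$ frequencies. There are $O(\ell)$ scans, which gives the stated count. For $n\ge C$, the scans have at most $n^3$ indices $\iota$ in total.

\subsubsection*{Accuracy of the scans}
For a given scan, put $e(x)=(e^{\ii(Gj)\cdot x})_{j\in J}$ and define
\[
\hat{\mathcal T}_X(\omega)=\frac1n\sum_{i}e^{\ii\omega\cdot X_i}e(X_i)e(X_i)^*,\qquad\mathcal T(\omega)=\bigl(\xi(\omega+G(j-j'))\bigr)_{j,j'\in J}.
\]
Define $\hat{\mathcal T}_Y$ likewise and put $\hat{\mathcal T}=\hat{\mathcal T}_X-\hat{\mathcal T}_Y$. Given $G$, the matrix $\hat{\mathcal T}(\omega)$ has mean $\mathcal T(\omega)$. We claim that, for some $C_1=C_1(d)\ge1$, with probability at least $1-Cn^{-2}$, every scan and index satisfy
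\begin{equation}\label{eq:acc}
0\prec A\preceq2I,\qquad\frac{\tr A}B\ge\frac14,\qquad\Bigl|S_\iota-\frac{|\tr(A\mathcal T(\omega_\iota))|}B\Bigr|\le\frac{C_1}{\sqrt B}.
\end{equation}

Condition on $G$ and on the offsets $a_k,a_k'$. Let $\hat\Sigma=\hat{\mathcal T}_X(0)+\hat{\mathcal T}_Y(0)$, $\Sigma=\E\hat\Sigma$, $A_\circ=(I+\Sigma)^{-1}$ and $\varepsilon_n=C(d)\sqrt{\ell/n}$. The following hold for all scans and indices with probability at least $1-Cn^{-2}$.
\begin{enumerate}
\item[(E1)] All entries of $\tilde\Sigma-\Sigma$ and of $(\hat{\mathcal T}-\mathcal T)(\omega_\iota)$ have modulus at most $\varepsilon_n$, and so does $\tr(A_\circ(\hat{\mathcal T}-\mathcal T)(\omega_\iota))/B$.
\item[(E2)] $\|\tilde\Sigma-\hat\Sigma\|\le1/2$.
\item[(E3)] $\sum\exp(-L^2|X_{i_1}-X_{i_2}-X_{i_3}+X_{i_4}|^2/2)\le1$, where the sum runs over the quadruples for which the combination is not identically zero. The same holds for $Y$.
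\end{enumerate}
Property (E1) follows from Hoeffding's inequality, Gaussian tails and a union bound, because $0\le e(x)^*A_\circ e(x)/B\le1$. For (E2), note that $\tilde\Sigma-\hat\Sigma$ is the Hermitian part of a submatrix of a circulant matrix on $(\mathbb Z/2b\mathbb Z)^d$. The $2^dB$ eigenvalues of that matrix are centered complex Gaussians of variance at most $CB/n\le Cn^{-1/3}$. For (E3), each combination has density at most $M$. The sum therefore has mean at most $n^4M(2\pi)^{d/2}L^{-d}=n^{-2}$.

By (E2), $I+\tilde\Sigma\succeq\frac12I+\hat\Sigma$. Hence
\[
0\prec A\preceq2I,\qquad A^{1/2}\hat{\mathcal T}_X(0)A^{1/2}\preceq I,
\]
and the same holds for $Y$. Also $\tr\tilde\Sigma\le5B/2$, so Jensen's inequality gives $\tr A\ge B/4$.

Now condition also on the data and on $\tilde\Sigma$, and fix $\iota$ and $t$. The part of $Q_{X,t}$ that does not involve the added noise in $z,z'$ equals
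\[
\frac{\tr(A\hat{\mathcal T}_X(\omega_\iota))}B+\sum_{i\ne i'}c_{ii'}\,e^{\ii u_t\cdot(X_i-X_{i'})},\qquad|c_{ii'}|=\frac{|e(X_{i'})^*Ae(X_i)|}{nB}\le\frac2n,
\]
where the $c_{ii'}$ do not depend on $u_t$. By (E3), the second moment of the sum over $u_t$ is at most
\[
\sum_{i,i'}|c_{ii'}|^2+\frac4{n^2}=\frac{\tr\bigl((A\hat{\mathcal T}_X(0))^2\bigr)}{B^2}+\frac4{n^2}\le\frac5B .
\]
Again by (E3), the noise-free parts of $z$ and $z'$ have expected squared norm at most $2B$. The noise vectors added to them are independent, and $\|A\|\le2$. So each of the three terms that involve noise has second moment at most $16/B$. The same bounds hold for $Y$.

By Chebyshev's inequality, $Q_{X,t}-Q_{Y,t}$ lies within $C/\sqrt B$ of $\tr(A\hat{\mathcal T}(\omega_\iota))/B$ with conditional probability at least $3/4$. These events are conditionally independent over $t$. Hence $S_\iota$ lies within $C/\sqrt B$ of $|\tr(A\hat{\mathcal T}(\omega_\iota))|/B$, except with probability $e^{-T/8}\le n^{-5}$. We take a union bound over the indices.

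It remains to replace $\hat{\mathcal T}$ by $\mathcal T$. By (E1), the matrix $A-A_\circ=A(\Sigma-\tilde\Sigma)A_\circ$ has Hilbert--Schmidt norm at most $2B\varepsilon_n$, and $\|(\hat{\mathcal T}-\mathcal T)(\omega_\iota)\|_{\HS}\le B\varepsilon_n$. Since $B\le(n/\ell)^{2/3}$,
\[
\frac{|\tr(A(\hat{\mathcal T}-\mathcal T)(\omega_\iota))|}B\le\varepsilon_n+2B\varepsilon_n^2\le\frac C{\sqrt B}.
\]
This proves \eqref{eq:acc}.

\subsubsection*{Variance of the average and type I error}
Condition on the $R_0$ frequencies of the average. Let $\psi=F/\sqrt{R_0}$ be their feature map, and put
\[
\bar m=\frac1{R_0}\sum_r|\xi(\omega_r)|^2,\qquad v^2=\frac1{R_0}+\E(\psi(X_1)\cdot\psi(X_2))^2+\E(\psi(Y_1)\cdot\psi(Y_2))^2\le3 .
\]
Then $U$ has conditional mean $\bar m$. The covariances of $\psi(X_1)$ and $\psi(Y_1)$ have Hilbert--Schmidt norm at most $v$. In the Hoeffding decomposition of the noise-free statistic, the linear part thus has variance at most $8\bar mv/n$, and the degenerate part has variance at most $Cv^2/n^2$. Given the data, the added noise contributes a centered term of variance at most
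\[
\frac C{R_0^2}\sum_r\Bigl(\frac{|\hat\phi_X(\omega_r)-\hat\phi_Y(\omega_r)|^2}n+\frac1{n^2}\Bigr),
\]
whose mean is at most $C(\bar m/n+n^{-2})/R_0$. Therefore
\begin{equation}\label{eq:var}
\Var(U\mid\omega_1,\dots,\omega_{R_0})\le C\bigl(\bar mv/n+v^2/n^2\bigr).
\end{equation}
Over the frequencies, $\psi(x)\cdot\psi(y)$ has variance at most $1/R_0$. Its mean is $\prod_i\sin(x_i-y_i)/(x_i-y_i)$, whose square has integral $\pi^d$ in $y$. Hence
\[
\E v^2\le3/R_0+2\min\{1,\pi^dM\}.
\]
By the choice of $R_0$ and the hypothesis on $n\eta$, we can make $\E v^2/(n\eta)^2$ as small as we wish.

Under the null, $\mathcal T=0$, so no scan rejects on the event \eqref{eq:acc}. Also $\bar m=0$, so \eqref{eq:var} gives $\Prob(U>\eta/8)\le C\,\E v^2/(n\eta)^2$. Since $v^2\le3$ and $\eta\le4$, part (a) follows.

\subsubsection*{Type II error}
Write $\mathcal E=\mathcal E(\Omega)\ge\eta$, and define
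\[
h_B=\frac{32C_1}{\sqrt B},\qquad C_4=(72d)^d\kappa,\qquad B_*=\min\bigl\{(C_4\mathcal E)^{-1/2},(n/\ell)^{2/3}\bigr\},\qquad h_*=2^{d/2}h_{B_*}.
\]
Note that $B_*\le B_{\max}$. We distinguish two cases.

\smallskip\noindent\emph{Case 1: at least half of $\int_\Omega|\xi|^2$ comes from $\{|\xi|\le h_*\}$.}
The average of $|\xi|^2\one\{|\xi|\le h_*\}$ over the $R_0$ frequencies has mean at least $\mathcal E/2$ and variance at most $h_*^2\mathcal E/R_0$. Hence $\Prob(\bar m<\eta/4)\le16h_*^2/(R_0\mathcal E)$. Moreover,
\[
\frac{h_*^2}{\mathcal E}\le C\Bigl(\eta^{-1/2}+\frac{(\ell/n)^{2/3}}\eta\Bigr)\qquad\text{and}\qquad\frac{(\ell/n)^{2/3}}\eta=\bigl((n\eta)^{-2}\bigr)^{1/3}\bigl(\ell\eta^{-1/2}\bigr)^{2/3}.
\]
So $h_*^2/\mathcal E\le CR_0/C_2$, and $\Prob(\bar m<\eta/4)\le\beta/2$ for large $C_2$. When $\bar m\ge\eta/4$, \eqref{eq:var} bounds the conditional probability of $U\le\eta/8$ by $C(v/(n\eta)+v^2/(n\eta)^2)$. The mean of this bound can be made at most $\beta/2$. Thus the average rejects with probability at least $1-\beta$.

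\smallskip\noindent\emph{Case 2: at least half of $\int_\Omega|\xi|^2$ comes from $\{|\xi|>h_*\}$.}
Since $|\xi|\le2<h_1$, every value of $|\xi|$ above $h_*$ lies in $[h_B,2^{d/2}h_B)$ for one of the $O(\ell)$ scan sizes $B\le B_*$. For some such $B$, the set $E=\{\omega\in\Omega:|\xi(\omega)|\ge h_B\}$ therefore has volume at least $cB\eta/\ell$. A scan of this size has $N=BK^2\ge\ell/(\eta B)$ indices, so
\begin{equation}\label{eq:hits}
N|E|\ge c .
\end{equation}

For $\omega\in\Omega$, put $\Lambda(\omega)^2=\sum_{j\in J^\circ}|\xi(\omega+Gj)|^2$. By Lemma~\ref{lem:lattice} and the hypothesis $\mathcal E(4\Omega)\le\kappa\mathcal E$,
\[
\E\Lambda(\omega)^2\le(9d)^dB\int_{4\Omega}|\xi|^2\le C_4B\mathcal E\le1/B .
\]
So $\Lambda(\omega)\le h_B/16$ with probability at least $1/2$. Call an index $\iota$ \emph{successful} if $\omega_\iota\in E$ and $\Lambda(\omega_\iota)\le h_B/16$.

The diagonal of $\mathcal T(\omega)$ is $\xi(\omega)I$, and the rest has Hilbert--Schmidt norm at most $\sqrt B\Lambda(\omega)$. On the event \eqref{eq:acc} we have $\|A\|_{\HS}\le2\sqrt B$, so a successful index satisfies
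\[
\frac{|\tr(A\mathcal T(\omega_\iota))|}B\ge\frac{|\xi(\omega_\iota)|}4-2\Lambda(\omega_\iota)\ge\frac{h_B}8=\frac{4C_1}{\sqrt B}.
\]
Then $S_\iota\ge3C_1/\sqrt B$, and the scan rejects.

Let $W$ be the number of successful indices in one scan. Given $G$ and $a'_{k'}$, the point $\omega_\iota$ is uniform on a translate of $4\Omega$ that contains $\Omega$. Hence $\E W\ge8^{-d}N|E|/2$. Two indices with different pairs $(k,k')$ both fall in $E$ with probability at most $|E|^2$. Indeed, one of them involves a uniform offset that the other does not. For a fixed $\iota$, Lemma~\ref{lem:lattice} shows that the other indices with the same pair $(k,k')$ contribute at most
\[
8^{-d}\int_E\E\sum_{j\in J^\circ}\one\{\omega+Gj\in E\}\,d\omega\le CB|E|^2 .
\]
Since $B\le N$, we get $\E W^2\le C(N|E|+N^2|E|^2)$. By \eqref{eq:hits},
\[
\Prob(W>0)\ge(\E W)^2/\E W^2\ge c .
\]
The variable $W$ depends only on the design, so it is independent across the $C_3$ repetitions. For large $C_3$, some repetition has a successful index with probability at least $1-\beta/2$. The event \eqref{eq:acc} fails with probability at most $\beta/2$ for $n\ge C$. This proves (b). \qed

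\subsection{Proof of Theorem~\ref{thm:L2}}
Define $W$ by $M_1^2W^{-2s}=(2\pi)^d\epsilon^2/2$. Suppose that $\|p_X-p_Y\|_2\ge\epsilon$. Then $\int|\xi|^2\ge(2\pi)^d\epsilon^2$, and the Sobolev bound shows that at least half of this integral comes from $W\Omega$. Hence, for some $c\le1$,
\[
\mathcal E(W\Omega)\ge\eta:=c\,\epsilon^{2+d/s},\qquad\mathcal E(4W\Omega)\le2\cdot4^{-d}\mathcal E(W\Omega)\le\mathcal E(W\Omega).
\]
Apply Proposition~\ref{prop:box} with $\kappa=1$ to the observations $WX_i$ and $WY_i$. Their sketches are sketches of the original data at rescaled frequencies. Their densities are bounded by $M=M_2W^{-d}=C\epsilon^{d/s}$.

The condition $n\eta\ge C\sqrt M$ reads $\epsilon^{2+d/(2s)}\ge C/n$, which is the hypothesis on $\epsilon$. Since $\epsilon\le1$, this hypothesis with a large constant also gives $\eta\ge n^{-2}$ and $n\ge C$. Substituting $\eta$ into the number of frequencies finishes the proof. \qed

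\subsection{Proof of Theorem~\ref{thm:mmd}}
For $k\in\{0,1,2,\dots\}^d$, write $|k|_1=\sum k_i$ and $\Omega_k=\prod_i[-2^{k_i},2^{k_i}]$. Decomposing each factor of \eqref{eq:kernel} dyadically gives
\[
\MMD^2\le C\sum_k2^{-\nu|k|_1}\mathcal E(\Omega_k)\le C_5\max_k2^{-\nu|k|_1/2}\mathcal E(\Omega_k),
\]
for some constant $C_5\ge1$. The maximum is attained because $\mathcal E\le4$. Put $\eta_k=2^{\nu|k|_1/2}\epsilon^2/C_5$. If $\MMD\ge\epsilon$, then a maximizer $k$ satisfies
\[
\eta_k\le\mathcal E(\Omega_k)\le4\qquad\text{and}\qquad\mathcal E(4\Omega_k)\le2^{\nu d}\mathcal E(\Omega_k).
\]

For every $k$ with $\eta_k\le4$, multiply the $i$th coordinate of the data by $2^{k_i}$ and apply Proposition~\ref{prop:box} with $\eta=\eta_k$, $\kappa=2^{\nu d}$ and $M=M_2$. The conditions on $n$ and $\eta_k$ hold whatever the value of $M_2$, because $n\ge n\epsilon^2\ge C^2$. Reject if any of these tests rejects.

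The test at the maximizer gives power at least $1-\beta$. The type I error is at most
\[
C\sum_k(n\eta_k)^{-2}\le C(n\epsilon^2)^{-2},
\]
which is at most $\alpha$ when the constant in the hypothesis on $\epsilon$ is large. The total number of frequencies is at most
\[
C\sum_k\bigl((n\eta_k)^{-2}+\eta_k^{-1/2}\log^{5/2}n\bigr)\le C\epsilon^{-1}\log^{5/2}n .
\]
This completes the proof. \qed

\end{document}
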